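# The Spectral Gap of Repelling Random Walks

Claude

*Autonomous unpublished manuscript*

## Abstract

Repelling random walks correlate an ensemble of walkers on a graph without changing the law of any single walker. We ask whether these correlations create slow collective modes. The ensemble's equilibrium is a sample of directed edges drawn without replacement. We prove that, on every graph and for any number of walkers up to the number of directed edges, its relaxation time exceeds that of one walker by at most $5/2$ steps. Under conditions on the minimum degree $\delta$ and the second absolute eigenvalue $\lambda$, the two spectral gaps are exactly equal: it suffices that $\delta\geq3$ and $\lambda\geq0.94$, or that $\lambda\geq100/\delta$. The order $1/\delta$ is optimal when loops are allowed. This gives a version of Aldous' spectral gap theorem in which all particles move simultaneously. It also shows that maximal correlation nearly tensorises under sampling without replacement.

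## 1 Introduction and related work

Quasi-Monte Carlo methods make samples dependent in order to make their averages more accurate. For walks on graphs, Reid et al. (2024) do this by sending walkers that share a node along different edges. Each of these *repelling random walks* is still a simple random walk, but their joint transition matrix $\mathbf Q$ is no longer a Kronecker power of the one-walker matrix $\mathbf P$.

The Kronecker structure guarantees that $m$ independent walkers forget their state at the same exponential rate as one. Correct marginals guarantee nothing of the kind: two walkers on a cycle that always step in the same direction remember their separation forever. Such memory is invisible in the expectation of an average over walkers, but it matters for statistics that combine walkers nonlinearly. This prompts our question: *what does repulsion do to the spectral gap of $\mathbf Q$?*

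We show that it costs a bounded number of timesteps on every graph, and nothing at all on broad classes of graphs. The bounds hold even when every directed edge carries a walker at every step.

**Related work:** Reid et al. (2024) prove variance reduction when repulsion acts at the first timestep only. They do not study the spectrum of $\mathbf Q$. The occupation numbers of the full scheme follow essentially the load balancing rule of Berenbrink et al. (2015). Full occupancy gives the scheme of Luo (2019), which on the complete graph with loops is the square lattice shuffle of Håstad (2006).

The closest result is the proof of Aldous' conjecture by Caputo et al. (2010): the interchange process has the spectral gap of a single particle. We use that theorem and the accompanying octopus inequality. Later work treats block shuffles (Alon et al., 2025), exchange models (Caputo et al., 2026) and higher representations (Alon, 2026). These results concern generators that are *sums* of local updates, whereas a repelling step is a *product* of updates at all nodes. The standard passage from sums to products is the detectability lemma (Aharonov et al., 2009; Anshu et al., 2016). It loses a factor $g^2$ in the gap when each update fails to commute with $g$ others, and here $g$ grows with the maximum degree. We replace it with an inequality whose constant is $1$. To our knowledge, neither an additive bound nor a gap identity was known for these parallel dynamics on general graphs.

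**Sec. 2** identifies the equilibrium. **Sec. 3** gives the bound for all graphs and **Sec. 4** the exact identities. Full proofs are in App. A.

## 2 The equilibrium of a repelling ensemble

Let $\mathcal G$ be a connected undirected graph on $N\geq2$ nodes, with loops allowed but no multiple edges. Node $v$ has $d_v$ neighbours, and $\delta:=\min_v d_v$. An *arc* is an ordered pair $(u,v)$ of adjacent nodes, with *tail* $u$ and *head* $v$. The set $D$ of arcs has size $M:=\sum_v d_v$. Let $\lambda$ be the largest modulus of an eigenvalue of the simple random walk $\mathbf P$, after removing one copy of the eigenvalue $1$.

**Definition 2.1** (Repelling random walks; Reid et al., 2024). At each timestep, and independently for each node $v$, the $n_v$ walkers at $v$ are split at random into $\lfloor n_v/d_v\rfloor$ groups of size $d_v$ and one smaller group. The members of each group move to distinct, uniformly chosen neighbours.

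Walkers are labelled and do not terminate. Call a state *admissible* if $n_v\leq d_v$ for all $v$. For $m\leq M$, let $\mu_m$ be the law of the tails of $m$ arcs drawn uniformly without replacement.

**Proposition 2.2** (Repelling walkers sample arcs without replacement).

1. *For $m\leq M$, the admissible states form a closed set on which $\mathbf Q$ is reversible with respect to $\mu_m$.*
2. *Suppose $\mathcal G$ is not bipartite and $m=qM+m'$ with $0\leq m'<M$. From any start, almost surely $qd_v\leq n_v\leq(q+1)d_v$ eventually holds for all $v$. From then on, the numbers $n_v-qd_v$ evolve as the occupation numbers of an admissible ensemble of $m'$ walkers.*

In equilibrium, the average of a node function $h$ over the ensemble therefore has variance
$$\frac{m'(M-m')}{m^2(M-1)}\operatorname{Var}_\pi(h),\qquad \pi_v:=d_v/M,$$
compared with $\operatorname{Var}_\pi(h)/m$ for independent walkers.

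From now on $1\leq m\leq M$ and $\mathbf Q$ is restricted to admissible states. By part 2, this also describes the occupation numbers of larger ensembles. Let $\Lambda_m$ be the norm of $\mathbf Q$ on mean-zero functions in $L^2(\mu_m)$, and define the relaxation times
$$t_{\mathbf Q}:=\frac1{1-\Lambda_m},\qquad t_{\mathbf P}:=\frac1{1-\lambda}.$$

**Why restrict to admissible states?** The transient states can be slow to leave. Take $m=M$, with one walker too many at one node and one too few at another. The surplus and the deficit perform independent random walks until they meet. On a regular graph, from uniform starting points, they meet by time $t$ with probability at most $(t+1)/N$, however good an expander the graph is.

## 3 Repulsion costs a bounded number of steps

**Theorem 3.1** (Additive bound on the relaxation time). *For every graph and every $1\leq m\leq M$,*
$$\lambda^2\leq\Lambda_m^2\leq\frac1{2-\lambda^2}.$$
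*Consequently $t_{\mathbf P}\leq t_{\mathbf Q}\leq t_{\mathbf P}+5/2$.*

**Proof sketch:** Group the arcs into rows by tail and into columns by head. Then $\Lambda_m$ is the cosine of the angle between mean-zero row-invariant and column-invariant functions of $m$ distinct arcs. The column-invariant functions form the kernel of an interchange generator $L'$. In a row-invariant unit vector, the mean of $L'$ is at least $1-\lambda^2$ by Aldous' theorem. Our main lemma shows that its *variance is at most its mean*. A Cantelli-type argument then bounds the weight on the kernel. See Apps A.2–A.4.

In particular, for any function $F$ of the whole ensemble, the average of $F$ over $T$ equilibrium steps has variance at most $(2t_{\mathbf P}+4)\operatorname{Var}_{\mu_m}(F)/T$.

The proof works for any two partitions of a finite set. Recall that the *maximal correlation* of $X$ and $Y$ is the largest correlation between a function of $X$ and a function of $Y$. It is unchanged by taking independent copies of the pair (Witsenhausen, 1975).

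**Corollary 3.2** (Maximal correlation without replacement). *Draw $(X_1,Y_1),\dots,(X_m,Y_m)$ without replacement from any finite population of pairs. The maximal correlation $\rho_m$ between $(X_i)_{i\leq m}$ and $(Y_i)_{i\leq m}$ satisfies $\rho_1^2\leq\rho_m^2\leq1/(2-\rho_1^2)$.*

On a bipartite graph $\lambda=1$, so Theorem 3.1 is uninformative. Applying the corollary to the arcs leaving one side gives the corresponding bound for the two-step chain on that side.

## 4 When repulsion costs nothing

**Theorem 4.1** (Exact gap for slowly mixing graphs). *We have $\Lambda_m=\lambda$ for all $1\leq m\leq M$ if either*

1. *$\delta\geq3$ and $\lambda^2\geq13/15$; or*
2. *$\mathcal G$ is $\delta$-regular and $\lambda^2\geq\frac{\delta+1}{2\delta}+\frac1M$.*

Part 1 covers every graph with $\delta\geq3$ whose relaxation time is at least $15$. The Alon–Boppana bound $\lambda\geq2\sqrt{\delta-1}/\delta-o(1)$ (Nilli, 1991) shows that part 2 covers all sufficiently large regular graphs of degree $2$, $3$, $4$ or $5$, including the best expanders.

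**Theorem 4.2** (Exact gap at large degree). *For every graph and every $1\leq m\leq M$,*
$$\Lambda_m\leq\max\{\lambda,\,100/\delta\}.$$

For a $d$-regular graph, $N/d=\operatorname{tr}\mathbf P^2\leq1+(N-1)\lambda^2$, so $d^2\lambda^2\geq\frac12\min\{d,N-d\}$. Hence $\Lambda_m=\lambda$ on every regular graph with $2\cdot10^4\leq d\leq N-2\cdot10^4$.

**Proof sketch:** We decompose functions of the ensemble by the number $k$ of walkers they involve. For $k\geq2$, the mean of $L'$ exceeds $1-\lambda^2$ by a definite factor, which absorbs the loss in Theorem 3.1 when $\lambda$ is large. When $\lambda$ is small, we condition on all but two walkers if $k\leq\delta/9$. For larger $k$ we apply the variance inequality to rows and columns in turn. See Apps A.5–A.6.

**The identity can fail.** On the complete graph with loops, $\lambda=0$ and $\delta=N$. Two walkers at the same node always separate, while two at different nodes meet with probability $1/N$. This two-state chain has eigenvalue $-1/N$, so $\Lambda_2\geq1/\delta$. Theorem 4.2 is thus optimal up to the constant $100$.

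## 5 Conclusion

Repulsion turns sampling with replacement into sampling without replacement. It adds at most $5/2$ steps to the relaxation time, and often nothing. We have not classified all graphs with $\Lambda_m=\lambda$: for those outside Theorems 4.1 and 4.2, we prove only upper bounds. We know of no loopless graph on which the identity fails.

## References

- D. Aharonov, I. Arad, Z. Landau and U. Vazirani. The detectability lemma and quantum gap amplification. *STOC*, 2009.
- G. Alon. Spectral comparison on Specht modules and mixing of the interchange process. arXiv:2610.22151, 2026.
- G. Alon, G. Kozma and D. Puder. On the Aldous–Caputo spectral gap conjecture for hypergraphs. *Math. Proc. Cambridge Philos. Soc.*, 2025.
- A. Anshu, I. Arad and T. Vidick. A simple proof of the detectability lemma and spectral gap amplification. arXiv:1602.01210, 2016.
- P. Berenbrink, C. Cooper, T. Friedetzky, T. Friedrich and T. Sauerwald. Randomized diffusion for indivisible loads. *J. Comput. Syst. Sci.*, 2015.
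- P. Caputo, T. M. Liggett and T. Richthammer. Proof of Aldous' spectral gap conjecture. *J. Amer. Math. Soc.*, 2010.
- P. Caputo, M. Quattropani and F. Sau. Aldous' spectral gap phenomena in stochastic exchange models. arXiv:2609.10450, 2026.
- P. Diaconis and M. Shahshahani. Generating a random permutation with random transpositions. *Z. Wahrsch. Verw. Gebiete*, 1981.
- J. Håstad. The square lattice shuffle. *Random Structures Algorithms*, 2006.
- S. Kim and F. Sau. Spectral gap of the symmetric inclusion process. *Ann. Appl. Probab.*, 2024.
- S. Luo. Distributed PageRank computation: an improved theoretical study. *AAAI*, 2019.
- A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 1991.
- I. Reid, E. Berger, K. Choromanski and A. Weller. Repelling random walks. *ICLR*, 2024.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

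## A Appendices

### A.1 Proof of Proposition 2.2 (repelling walkers sample arcs without replacement)

From an admissible state, a step chooses a uniform tuple of distinct arcs with the given tails and moves to their heads. Each node is the head of $d_v$ arcs, so the new state is admissible. Under $\mu_m$ the chosen tuple is uniform among all tuples of distinct arcs. Reversing every arc preserves this law, which proves part 1.

In a general state, each arc $x$ out of $v$ carries a load $l_x$ equal to $\lfloor n_v/d_v\rfloor$ or $\lceil n_v/d_v\rceil$. For an integer $j$, put
$$\Phi_j:=\sum_v(n_v-jd_v)^+=\sum_x(l_x-j)^+.$$
Grouping arcs by head shows that $\Phi_j$ cannot increase. It decreases whenever a node receives both a load above $j$ and a load below $j$.

Suppose $n_u>jd_u$ and $n_v<jd_v$. As $\mathcal G$ is not bipartite, there are walks of equal length from $u$ and $v$ to a common node. With positive probability, their first arcs get loads above and below $j$ respectively. Unless $\Phi_j$ decreases, the next nodes on the two walks are again overfull and underfull. Repeating this, $\Phi_j$ decreases with positive probability by the time the walks meet.

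The chain is finite, so almost surely no such pair $u,v$ exists after some time, for $j=q$ or $j=q+1$. Since $qM\leq m<(q+1)M$, the stated bounds follow. Every arc then carries $q$ walkers, and a uniform set of $n_v-qd_v$ arcs out of $v$ carries one more. ∎

### A.2 Notation and cited results

Representations are real, orthogonal and finite-dimensional. Write $\tau_{xy}\in\operatorname{Sym}(D)$ for the transposition of arcs $x,y$. For a family $\mathcal B$ of disjoint nonempty subsets of $D$, define
$$L_{\mathcal B}:=\sum_{B\in\mathcal B}\frac1{|B|}\sum_{\{x,y\}\subseteq B}(1-\tau_{xy}).$$
Let $\Pi_{\mathcal B}$ be the orthogonal projection onto its kernel, which is the average over $\prod_B\operatorname{Sym}(B)$. For a single block $S$ we write $L_S,\Pi_S$.

The *row* $R_v$ consists of the arcs with tail $v$, and the *column* of $v$ of those with head $v$. We write $L,\Pi$ for the family of rows and $L',\Pi'$ for the family of columns. Conjugation by arc reversal $\sigma\in\operatorname{Sym}(D)$ exchanges the two.

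Let $\mathcal F_m$ be the space of functions on $m$-tuples of distinct arcs, with counting measure. Up to normalisation, the range of $\Pi$ in $\mathcal F_m$ is $L^2(\mu_m)$, and App. A.1 gives $\mathbf Q=\Pi\sigma\Pi=\sigma\Pi'\Pi$.

An irreducible representation has *level* $k$ if the first row of its Young diagram has length $M-k$. By Young's rule it occurs in $\mathcal F_m$ exactly when $k\leq m$. Realise it in $\mathcal F_k$. Summing over one coordinate is an equivariant map to $\mathcal F_{k-1}$, so it vanishes on this representation. Thus *a representation of level $k\geq1$ consists of functions in $\mathcal F_k$ whose sum over any one coordinate is zero.*

Let $\rho(V)$ be the norm of $\Pi'\Pi$ on $V$. Then
$$\Lambda_m=\max\{\rho(V):V\text{ irreducible of level }1,\dots,m\},\qquad \rho(V)=\lambda\text{ at level }1.\tag{1}$$

We use three published results. The first two are stated in their source for the regular representation, and so hold in every representation. All weights are nonnegative.

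**(F1) Aldous' theorem** (Caputo et al., 2010, Thm 1.1). Suppose $\sum_{\{x,y\}\subseteq S}c_{xy}(\varphi_x-\varphi_y)^2\geq g\|\varphi\|^2$ for all zero-sum $\varphi\in\mathbb R^S$. Then $\sum_{\{x,y\}\subseteq S}c_{xy}(1-\tau_{xy})\succeq g(1-\Pi_S)$.

**(F2) Octopus inequality** (ibid., Thm 2.3). With $y,z$ ranging over points other than $x$,
$$\Big(\sum_yc_y\Big)\sum_yc_y(1-\tau_{xy})\succeq\sum_{\{y,z\}}c_yc_z(1-\tau_{yz}).$$

**(F3) Random transpositions** (Diaconis and Shahshahani, 1981). On each irreducible representation $L_D$ is a scalar, and this scalar decreases along the dominance order. In particular, for $1\leq j\leq M/2$, on levels $k\geq j$ it is at least its value on the diagram $(M-j,j)$, namely
$$\ell_j:=j(M-j+1)/M.$$

For a row-invariant vector $f=\Pi f$, define
$$w_{xy}:=(1-\tau_{xy})f,\qquad \varepsilon_{uv}:=\langle f,w_{xy}\rangle=\tfrac12\|w_{xy}\|^2\quad(x\in R_u,\ y\in R_v).$$
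The number $\varepsilon_{uv}$ does not depend on the choice of $x,y$, and $\varepsilon_{uu}=0$. Take one arc from each row and apply (F2). For any node $u$ and nonnegative numbers $(n_v)$, this gives
$$\Omega_u(n):=\frac12\sum_{v,v'}n_vn_{v'}(\varepsilon_{uv}+\varepsilon_{uv'}-\varepsilon_{vv'})\geq0.\tag{2}$$
Terms with $v=u$ or $v'=u$ vanish in this sum.

### A.3 The variance inequality

**Lemma A.1** (Variance is at most the mean). *In any representation, for any $\mathcal B$ and any $f=\Pi f$,*
$$\|(1-\Pi)L_{\mathcal B}f\|^2\leq C\langle f,L_{\mathcal B}f\rangle\tag{3}$$
*with $C=1$. If $\mathcal B$ is a single block containing at least a fraction $r$ of every row, we may take $C=1-r$.*

*Proof.* **Step 1: decomposition.** Let $H=\prod_u\operatorname{Sym}(R_u)$. Let $U_u$ be the zero-sum subspace of $\mathbb R^{R_u}$, and let $\bar e_x$ be the projection of the basis vector $e_x$ onto it. Then $\langle\bar e_x,\bar e_{x'}\rangle=\mathbb I(x=x')-1/d_u$.

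Denote by $\mathcal K_u$ and $\mathcal K_{uv}$ the $H$-isotypic components of types $U_u$ and $U_u\otimes U_v$, for $u\neq v$. They are orthogonal to one another and to the range of $\Pi$. Identify each isometrically with the tensor product of its type and a multiplicity space.

The map $e_x\otimes e_y\mapsto w_{xy}$ on $\mathbb R^{R_u}\otimes\mathbb R^{R_v}$ is $H$-equivariant. By Schur's lemma,
$$w_{xy}=\alpha_{uv}+\bar e_x\otimes\xi_{uv}+\bar e_y\otimes\xi_{vu}+\bar e_x\otimes\bar e_y\otimes\zeta_{uv}.\tag{4}$$
The four terms lie in $\operatorname{ran}\Pi$, $\mathcal K_u$, $\mathcal K_v$ and $\mathcal K_{uv}$. The vectors $\alpha,\xi,\zeta$ depend only on the rows. If $d_u=1$, set $\xi_{uv}=0$ and $\zeta_{uv}=\zeta_{vu}=0$.

**Step 2: three arcs.** Take distinct arcs $x\in R_u$, $y\in R_v$, $z\in R_{v'}$, where the rows may coincide. Let $P_-$ project onto the sign component of $\operatorname{Sym}\{x,y,z\}$. Then
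$$\langle w_{xy},w_{xz}\rangle=\tfrac12(\varepsilon_{uv}+\varepsilon_{uv'}-\varepsilon_{vv'})+3\|P_-f\|^2.\tag{5}$$
Indeed, with $a=\tau_{xy}$, $b=\tau_{xz}$ and $c=\tau_{yz}$, this is the identity
$$1-a-b+\tfrac12(ab+ba)=\tfrac12(1-a-b+c)+3P_-.$$
It reads $0=0$ on the trivial representation and $4=1+3$ on the sign representation. On the two-dimensional representation it follows from $a+b+c=0$ and $ab+ba=-1$.

**Step 3: diagonal terms.** In this step and the next, let $x,x'$ be distinct arcs of $R_u$. Take $y\in R_v$ with $v\neq u$. As $\tau_{xx'}f=f$, the vector $f$ has no sign component for $\{x,x',y\}$. So (5), centred at $y$, gives $\langle w_{xy},w_{x'y}\rangle=\varepsilon_{uv}$. By (4),
$$\|\xi_{uv}\|^2+(1-1/d_v)\|\zeta_{uv}\|^2=\|w_{xy}\|^2-\langle w_{xy},w_{x'y}\rangle=\varepsilon_{uv}.$$
Either $d_v\geq2$ or $\zeta_{uv}=0$, so
$$\|\xi_{uv}\|^2+\tfrac12\|\zeta_{uv}\|^2\leq\varepsilon_{uv}.\tag{6}$$

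**Step 4: cross terms.** Take $y\in R_v$ and $z\in R_{v'}$ with $u,v,v'$ distinct. By (4),
$$\langle\xi_{uv},\xi_{uv'}\rangle=\langle w_{xy},w_{xz}\rangle-\langle w_{xy},w_{x'z}\rangle.$$
We claim that the last inner product absorbs the sign term in (5):
$$\langle w_{xy},w_{x'z}\rangle\geq3\|P_-f\|^2.\tag{7}$$
The left side equals $4\|Jf\|^2$, where $J=\frac14(1-\tau_{xy})(1-\tau_{x'z})$ is an orthogonal projection. It suffices to check (7) for $\tau_{xx'}$-fixed vectors in each irreducible representation of $\operatorname{Sym}\{x,x',y,z\}$.

By the branching rule, $P_-$ is nonzero only for the diagrams $(1^4)$ and $(2,1,1)$. The first has no nonzero fixed vector. The second is the zero-sum subspace of $\mathbb R^4$ twisted by the sign. Its fixed space is spanned by $f=(e_x-e_{x'})/\sqrt2$. In it, $P_-$ and $J$ project onto the unit vectors
$$(e_x+e_y+e_z-3e_{x'})/\sqrt{12}\qquad\text{and}\qquad(e_x+e_y-e_{x'}-e_z)/2.$$
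Hence $\|P_-f\|^2=2/3$ and $\|Jf\|^2=1/2$, and (7) holds with equality. This proves the claim, and therefore
$$\langle\xi_{uv},\xi_{uv'}\rangle\leq\tfrac12(\varepsilon_{uv}+\varepsilon_{uv'}-\varepsilon_{vv'}).\tag{8}$$

**Step 5: summation.** Put $n^B_u=|B\cap R_u|$. The $\mathcal K_u$-component of $L_{\mathcal B}f$ is
$$\sum_B\sum_{x\in B\cap R_u}\bar e_x\otimes\frac1{|B|}\sum_{v\neq u}n^B_v\xi_{uv}.$$
Replacing each $\bar e_x$ by $e_x$ undoes a projection, so it cannot decrease the norm. It also makes the terms orthogonal, because the blocks are disjoint. Treating $\mathcal K_{uv}$ in the same way gives
$$\|(1-\Pi)L_{\mathcal B}f\|^2\leq\sum_B\sum_u\frac{n^B_u}{|B|^2}\Bigg[\Big\|\sum_{v\neq u}n^B_v\xi_{uv}\Big\|^2+\frac12\sum_{v\neq u}n^B_v\|\zeta_{uv}\|^2\Bigg].\tag{9}$$
The bracket is at most $\Omega_u(n^B)$. For $d_u\geq2$ this follows from (6), (8) and $n^B_v\leq(n^B_v)^2$. For $d_u=1$ the bracket is zero and (2) applies. Finally,
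$$\sum_un^B_u\,\Omega_u(n^B)=|B|\sum_{u<v}n^B_un^B_v\varepsilon_{uv}=|B|^2\langle f,L_Bf\rangle,$$
which proves (3) with $C=1$.

For a single block, $\|\sum_{x\in B\cap R_u}\bar e_x\|^2=n^B_u(1-n^B_u/d_u)\leq(1-r)n^B_u$. So (9) holds with an extra factor $1-r$. ∎

**Lemma A.2** (Cantelli bound). *Suppose that, in some representation, every $f=\Pi f$ satisfies (3) and $\langle f,L_{\mathcal B}f\rangle\geq\beta\|f\|^2$, with $\beta>0$. Then $\|\Pi_{\mathcal B}\Pi\|^2\leq C/(C+\beta)$.*

*Proof.* Take a unit vector $g=\Pi_{\mathcal B}g$, and solve $\Pi L_{\mathcal B}f=\Pi g$ for $f\in\operatorname{ran}\Pi$. Then $\langle f,L_{\mathcal B}f\rangle\leq\|\Pi g\|^2/\beta$. Using $\langle L_{\mathcal B}f,g\rangle=0$ and (3),
$$\|\Pi g\|^2=-\langle(1-\Pi)L_{\mathcal B}f,g\rangle,\qquad\|(1-\Pi)L_{\mathcal B}f\|\leq\sqrt{C/\beta}\,\|\Pi g\|.\tag{10}$$
By Cauchy–Schwarz, $\|\Pi g\|^2\leq(C/\beta)(1-\|\Pi g\|^2)$. Rearranging gives the result. ∎

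### A.4 Proof of Theorem 3.1 (additive bound on the relaxation time)

Put $\gamma=1-\lambda^2$. If $\gamma=0$ all our theorems are trivial, so assume $\gamma>0$. Define $W_{uv}=\sum_Bn^B_un^B_v/|B|$, summing over columns $B$. For $f=\Pi f$, define the *energy*
$$E(f):=\langle f,L'f\rangle=\sum_{u<v}W_{uv}\varepsilon_{uv}.$$
On $\mathcal F_1$ we have $L'=1-\Pi'$. Viewing a node function $\varphi$ as a function of the tail, the level-one case of (1) gives
$$\sum_{u<v}W_{uv}(\varphi_u-\varphi_v)^2\geq\gamma\min_a\sum_vd_v(\varphi_v-a)^2.\tag{11}$$

**Lemma A.3** (Thinning the rows). *Let $S\subseteq D$ contain $s_v$ arcs of each row $R_v$, where $1\leq s_v\leq pd_v$. Then every $f=\Pi f$ satisfies $E(f)\geq(\gamma/p)\|(1-\Pi_S)f\|^2$.*

*Proof.* On $S$, give weight $W_{uv}/(s_us_v)$ to pairs in different rows $u,v$, and weight $\gamma/p$ to pairs in the same row. The resulting interchange generator has quadratic form $E(f)$ at $f$.

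Its one-particle Laplacian preserves the functions that are constant on each $S\cap R_v$, and hence their orthogonal complement. On the complement, the weights within rows make it at least $\gamma/p$. On a row-constant function with $\sum_v s_v\varphi_v=0$, its form is at least $(\gamma/p)\sum_v s_v\varphi_v^2$, by (11) and $d_v\geq s_v/p$. Now apply (F1). ∎

With $S=D$ and $p=1$, the lemma gives $E(f)\geq\gamma\|f\|^2$ in every nontrivial irreducible representation $V$. Lemmas A.1 and A.2 give $\rho(V)^2\leq1/(1+\gamma)$. Together with (1), this proves the bounds on $\Lambda_m$.

The upper bound is equivalent to $(1-\Lambda_m^2)^{-1}\leq(1-\lambda^2)^{-1}+1$. Since $\frac1{1-t}=\frac2{1-t^2}-\frac1{1+t}$, we obtain $t_{\mathbf Q}-t_{\mathbf P}\leq2+\frac12$. ∎

For Corollary 3.2, let $D$ be the population, with rows and columns given by the values of $X$ and $Y$. Then $\rho_m$ is the maximum in (1). The argument above uses nothing about the two partitions beyond (11), which holds with $\gamma=1-\rho_1^2$. ∎

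### A.5 Proof of Theorem 4.1 (exact gap for slowly mixing graphs)

Say that $V$ has *gain* $\kappa$ if $E(f)\geq\kappa\gamma\|f\|^2$ for all $f=\Pi f$ in $V$. Lemmas A.1 and A.2 then give $\rho(V)^2\leq1/(1+\kappa\gamma)$. Since $\lambda^2+\gamma=1$,
$$\kappa\lambda^2\geq1\quad\Longrightarrow\quad\rho(V)\leq\lambda.\tag{12}$$
We prove two bounds on the gain. The first conditions on all particles but one, a standard device used for example by Kim and Sau (2024).

**Lemma A.4** (Low levels). *At level $k\leq\delta$, the gain is at least $k\big(1-\frac{k-1}\delta\big)$.*

*Proof.* Realise $f$ in $\mathcal F_k$ and write
$$E(f)=\sum_{u<v}\frac{W_{uv}}{d_ud_v}\sum_{x\in R_u,\,y\in R_v}\langle f,(1-\tau_{xy})f\rangle.$$
Each inner product is a sum of squared differences of $f$, over unordered pairs of tuples exchanged by $\tau_{xy}$. Keep only the pairs that differ in one coordinate.

Fix that coordinate and the values of the other $k-1$. Let $a_v\geq1$ count the unused arcs of $R_v$. As a function of the free coordinate, $f$ is a node function $\varphi$ with $\sum_va_v\varphi_v=0$. For $u\neq v$ we have $a_ua_v/(d_ud_v)\geq1-(k-1)/\delta$. By (11) and $d_v\geq a_v$, these terms contribute
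$$\sum_{u<v}W_{uv}\frac{a_ua_v}{d_ud_v}(\varphi_u-\varphi_v)^2\geq\Big(1-\frac{k-1}\delta\Big)\gamma\sum_va_v\varphi_v^2.$$
Sum over the fixed values and over the $k$ coordinates. ∎

**Lemma A.5** (All levels). *Let $\delta\geq2$ and $1\leq j\leq M/2$. At every level $k\geq j$, the gain is at least $\delta\ell_j/(2\delta-2+\ell_j)$. For regular graphs it is at least $\delta\ell_j/(\delta-1+\ell_j)$.*

*Proof.* Choose $S$ with $s_v=\lfloor d_v/\delta\rfloor$. Then $rd_v\leq s_v\leq d_v/\delta$, where $r=1/(2\delta-1)$ in general and $r=1/\delta$ for regular graphs. Write $s_v=rd_v+t_v$ with $t_v\geq0$, and put
$$T:=\sum_{u<v}d_ud_v\varepsilon_{uv}=M\langle f,L_Df\rangle.$$
Inequality (2) with $n=d$ says that $\sum_vd_v\varepsilon_{uv}\geq T/M$ for each $u$. Therefore
$$|S|\langle f,L_Sf\rangle=\sum_{u<v}s_us_v\varepsilon_{uv}\geq r^2T+r\sum_ut_u\frac TM=\frac{r|S|T}M.$$
By (F3), $\langle f,L_Sf\rangle\geq r\ell_j\|f\|^2$. Lemmas A.1 and A.2 for the single block $S$, with $C=1-r$, now give
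$$\|(1-\Pi_S)f\|^2\geq\frac{r\ell_j}{1-r+r\ell_j}\|f\|^2.$$
Apply Lemma A.3 with $p=1/\delta$. ∎

By (1), it remains to check (12) at all levels $k\geq2$.

*Part 1.* The only graph with $\delta\geq3$ and $N\leq3$ is the triangle with loops, which has $\lambda=0$. So $M\geq12$ and $\ell_3\geq5/2$. Lemma A.4 gives gain $4/3$ at level $2$. At levels $k\geq3$, Lemma A.5 gives gain $5\delta/(4\delta+1)\geq15/13$. Both are at least $1/\lambda^2$.

*Part 2.* The hypothesis forces $\delta\geq2$, so $M\geq4$. Lemma A.5 with $\ell_2=2(M-1)/M$ gives a gain $\kappa$ satisfying
$$\frac1\kappa=\frac{\delta+1}{2\delta}+\frac{\delta-1}{2\delta(M-1)}\leq\frac{\delta+1}{2\delta}+\frac1M\leq\lambda^2.\qquad∎$$

### A.6 Proof of Theorem 4.2 (exact gap at large degree)

**Lemma A.6** (Two free walkers). *If $V$ has level $2\leq k\leq\delta/9$, then $\rho(V)\leq(1+\eta)\theta^2+\eta$, where*
$$\eta=\frac9{8\delta},\qquad\theta=\frac98\Big(\lambda+\frac1{3\sqrt\delta}\Big).$$

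*Proof.* Take $f=\Pi f$ and $g=\Pi'g$ in $V\subseteq\mathcal F_k$. Fix the last $k-2$ coordinates and let $D'$ be the set of unused arcs. The row and the column of $v$ each retain at least $\frac89d_v+2$ arcs.

First, the maximal correlation between the tail and head of a uniform arc of $D'$ is at most $\theta$. It equals the second singular value of the degree-normalised adjacency matrix of $D'$. For $D$ this value is $\lambda$. Deleting $k-2$ entries, each at most $1/\delta$, changes the matrix by at most $\sqrt k/\delta\leq1/(3\sqrt\delta)$ in norm. Renormalising multiplies it on each side by a diagonal matrix of norm at most $\sqrt{9/8}$.

Regard the restrictions of $f,g$ as matrices $F,G$ on $D'\times D'$ with zero diagonal. Their row and column sums vanish. Let $Z$ be the orthogonal projection onto matrices with vanishing row and column sums.

Choose diagonal matrices $\Delta_F,\Delta_G$ so that $F+\Delta_F$ depends only on the two tails and $G+\Delta_G$ only on the two heads. The diagonal entry of $F+\Delta_F$ at $x$ equals $F(x,x')$ for each of the at least $8\delta/9$ other arcs $x'$ with the same tail. Hence $\|\Delta_F\|^2\leq\eta\|F\|^2$, and likewise for $G$.

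The matrix $Z(F+\Delta_F)$ lies in the tensor square of the zero-sum functions of the tail, and $Z(G+\Delta_G)$ lies in the corresponding space for the head. The cosine of the angle between these tensor squares is at most $\theta^2$. Since $F,G$ are fixed by $Z$ and orthogonal to diagonal matrices,
$$\langle F,G\rangle=\langle Z(F+\Delta_F),Z(G+\Delta_G)\rangle-\langle Z\Delta_F,Z\Delta_G\rangle\leq\big[(1+\eta)\theta^2+\eta\big]\|F\|\|G\|.$$
Sum over the fixed coordinates and apply Cauchy–Schwarz. ∎

**Lemma A.7** (Using both partitions). *If $E(f)\geq\beta\|f\|^2$ for all $f=\Pi f$ in $V$, with $\beta>2$, then $\rho(V)\leq1/(\beta-2)$.*

*Proof.* Let $K$ project onto the sum of $\operatorname{ran}\Pi$, the spaces $\mathcal K_u$ and the spaces $\mathcal K_{uv}$. The row generator $L$ acts on these by the scalars $0$, $1$ and $2$, so it commutes with $K$ and $\|LK\|\leq2$. Put $X=\|K\Pi'\|$.

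Conjugating by $\sigma$, the hypothesis and Lemma A.1 also hold with rows and columns exchanged. Given a unit vector $g=\Pi'g$, solve $\Pi'Lh=g$ for $h\in\operatorname{ran}\Pi'$. Then $\|h\|\leq1/\beta$ and $\|(1-\Pi')Lh\|^2\leq1/\beta$. From $g=Lh-(1-\Pi')Lh$ we get $\|Kg\|\leq2X/\beta+\beta^{-1/2}$. Maximising over $g$ gives
$$X\leq\frac{\sqrt\beta}{\beta-2}.$$

Now use (10) with $\mathcal B$ the columns. By (4), the vector $(1-\Pi)L'f$ lies in the range of $K$, so we may replace $g$ by $Kg$ in the inner product. Hence $\|\Pi g\|\leq X/\sqrt\beta\leq1/(\beta-2)$. ∎

To prove the theorem, replace $\lambda$ by $\max\{\lambda,100/\delta\}$ and redefine $\gamma=1-\lambda^2$ accordingly. Increasing $\lambda$ only weakens (11), so all the lemmas and (12) remain valid. We may assume $\lambda<1$. Then $\delta>100$ and $1/\delta\leq\lambda/100$, and we always have $M\geq\delta^2$. Let $V$ have level $k\geq2$.

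**Case 1: $\lambda^2\geq0.51$.** For $k\leq4$, Lemma A.4 gives gain $1.98$. For $k\geq5$, Lemma A.5 with $\ell_5\geq4$ gives gain $2\delta/(\delta+1)\geq1.98$. Since $1.98\cdot0.51>1$, (12) applies.

**Case 2: $\lambda^2<0.51$ and $k\leq\delta/9$.** Here $\sqrt\lambda<0.8451$, so Lemma A.6 applies with
$$\eta\leq0.01125\lambda<0.0081,\qquad\theta^2\leq\tfrac{81}{64}\big(\sqrt\lambda+\tfrac1{30}\big)^2\lambda<0.977\lambda.$$
Thus $\rho(V)\leq(1.0081\cdot0.977+0.01125)\lambda<\lambda$.

**Case 3: $\lambda^2<0.51$ and $k>\delta/9$.** Take $j=\lceil\delta/9\rceil$. Then $\ell_j\geq\frac\delta9\big(1-\frac1{9\delta}\big)\geq\delta/9.02$, so Lemma A.5 gives gain $\delta/19.1$. With $\beta=\gamma\delta/19.1$,
$$\lambda\beta\geq\frac{0.49\cdot100}{19.1}>2.5>1+2\lambda.$$
Hence $\beta>2$, and Lemma A.7 gives $\rho(V)\leq1/(\beta-2)<\lambda$.

In every case $\rho(V)\leq\lambda$, and (1) completes the proof. ∎
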